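# BUDGET SHORTFALLS AND APPROXIMATION THRESHOLDS IN PAIRED EXPERIMENTAL DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Some experimental designs can be solved exactly even though local search fails on them. For $b$ measurement pairs, a recent recovery theorem computes an optimal batch of size $b$ when the smallest nuisance eigenvalue $\delta$ is simple, lies below the signal strength $a$, and has a sign eigenvector. We show that this theorem cannot spare one measurement unless P = NP. Under the same hypothesis, we determine the best polynomial-time approximation ratio for risk at budget $b-m$, for every fixed $m\ge1$. For $\delta=0$, the ratio at budget $b-1$ is asymptotic to $\sqrt a/2$ as $a\to\infty$. At every fixed shortfall of two or more it equals $(1+a)(2+a)/(2+3a)$ once $a\ge\sqrt2$. At shortfall $\lceil b^\kappa\rceil$, $0<\kappa<1$, it equals $(1+a)^2/(1+2a)$. At budget $b-2$, it is NP-hard even to decide whether an exchange of any size improves a batch of complete pairs. These bounds use general nuisance Gram matrices of polynomially bounded norm. For connected weighted graphs, we prove that exact optimization is NP-hard at budget $b-1$. Assuming the Small-Set Expansion Hypothesis, complete pairs also give an asymptotically optimal ratio on graphs at suitable small linear shortfalls.

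## 1 INTRODUCTION

An acquisition budget is usually set by cost, with no regard to the geometry of the candidates. An algorithm that exploits that geometry is therefore most useful when it tolerates a change of budget. We ask how much of an exact guarantee survives when the budget falls by one or two measurements.

Consider the paired designs of Anonymous (2026). Each of $b$ signal coordinates can be measured twice, with opposite nuisance terms. Buying a complete pair cancels its nuisance. Buying one suitably signed row from every pair can cancel nuisance jointly and cover twice as many coordinates at the same cost. That paper shows that moving between these batches can require large exchanges. Its Theorem 4.3 nevertheless finds the optimum at budget $b$ from one eigenvector.

A smaller budget leaves some pair unmeasured, which forces a zero coefficient in the estimator. Each completed pair must then be paid for by another zero. We show that these zeros can be hidden computationally while the eigenvector remains known (Theorem 4.2). A matching algorithm compares complete pairs with a batch containing no complete pair (Proposition 3.2). Together they give the approximation thresholds in Table 1.

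Table 1: **Best polynomial-time risk ratio, assuming P ≠ NP.** Every row assumes the hypothesis of the recovery theorem and $\delta=0$. Theorem 2.4 covers all rational $a>\delta\ge0$.

| budget | threshold | as $a\to\infty$ |
|---|---|---|
| $b$ (Anonymous, 2026) | $1$ | $1$ |
| $b-1$ | variational formula (2) | $\sqrt a/2$ |
| $b-m$, fixed $m\ge2$ | closed form (3) | $a/3$ |
| $b-\lceil b^\kappa\rceil$, $0<\kappa<1$ | $(1+a)^2/(1+2a)$ | $a/2$ |

The first and second missing measurements each change the order of the ratio. Any further fixed number changes nothing. At $a=100$ and $\delta=0$, removing two measurements turns an exactly solvable problem into one that is NP-hard to approximate within a factor of 34. Section 6 treats the narrower class of graph-structured nuisance.

**Position within hardness of design and sparse regression.** Sparse approximation is NP-hard (Natarajan, 1995), and strong inapproximability results are known for sparse regression (Foster et al., 2015; Price et al., 2022). Bansal & Xu (2026) exclude even exponential approximation factors for A- and E-design under partition constraints. Anonymous (2026) proves NP-completeness for closing a factorial grand mean. None of these results concerns recoverable paired designs. Here the risk ratio is bounded, a neighbouring budget is exactly solvable, and the question is the exact constant. Our reduction adapts the equation tests of Guruswami & Raghavendra (2009) and the polynomial encoding of conjunctions of Arora et al. (1997). Our algorithm uses the volume-sampling identity (Deshpande et al., 2006) and eigenspace enumeration (Kolla, 2011). The new steps are the embedding that preserves the recovery hypothesis and the matching evaluation of the thresholds.

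## 2 PAIRED DESIGNS AND THE THRESHOLD THEOREM

A paired design has $2b$ candidate rows, one target, and risk

$$x_j^\pm=\sqrt a\,u_j\pm v_j,\qquad \varphi_q=b^{-1/2}\sum_{j=1}^b u_j,\qquad R(S)=\varphi_q^\top(I+X_S^\top X_S)^{-1}\varphi_q .$$

The signal vectors $u_j$ are orthonormal. The nuisance vectors $v_j$ lie in their orthogonal complement and have Gram matrix $C$.

**Definition 2.1 (Recoverable design and threshold).** Fix rational $a>\delta\ge0$. A design is *recoverable* if $\lambda_{\min}(C)=\delta$ is simple and has an eigenvector in $\{-1,1\}^b$. At *shortfall* $m$, we minimize $R(S)$ subject to $|S|\le b-m$. The *threshold* is $\rho$ if, for every $\varepsilon>0$, ratio $\rho+\varepsilon$ is attainable in polynomial time on recoverable designs and attaining $\rho-\varepsilon$ is NP-hard.

The input is the rational matrix $C$, so our lower bounds hold with the pairs revealed. If they are hidden, Theorems 4.2 and 4.3 of Anonymous (2026) first supply a recoverable representation. Swapping rows within pairs makes the eigenvector $\mathbf 1$. Thus $\Delta=C-\delta I$ is an arbitrary positive semidefinite matrix with kernel $\operatorname{span}(\mathbf 1)$. Put

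$$c=1+a+\delta,\qquad d=\delta+\tfrac12,\qquad \theta=\frac dc,\qquad g=\frac a{1+2a},\qquad p_0=\frac c{1+2a}.$$

We use $\frac12<p_0<1$, $g=p_0a/c$, $c-d=a/(2g)$ and $1+2\theta p_0=2p_0$. At budget $b$ the optimal risk is $R^*=1-a/c$, and $b/2$ complete pairs have risk $R_0=1-g$.

For a batch, let $F,P,Z$ index the pairs bought twice, once and not at all. Let $s\in\{-1,1\}^P$ record the signs of the singles. Feasibility at shortfall $m$ means $|Z|\ge|F|+m$. The following is a variational form of Lemma 4.1 of Anonymous (2026).

**Lemma 2.2 (Exact gain).** *Let $Q_S(z)=c\|z_P\|^2+d\|z_F\|^2+z^\top\Delta z$. The gain $G(S)=1-R(S)$ equals*

$$G(S)=\frac{2g|F|+aV(S)}b,\qquad V(S)=\max_{z:\,z_Z=0}\big[2s^\top z_P-Q_S(z)\big].\tag{1}$$

*Every nonzero $z$ with $z_Z=0$ gives $V(S)\ge(s^\top z_P)^2/Q_S(z)$. The maximizer satisfies $V(S)=s^\top z_P=Q_S(z)\le|P|/c$. In particular, $R(S)\ge R^*$ whenever $|S|\le b$.*

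*Proof.* We have $R(S)=\min_w\|X_S^\top w-\varphi_q\|^2+\|w\|^2$. Write $n_j=w_j^++w_j^-$ and $\sqrt{a/b}\,z_j=w_j^+-w_j^-$. The objective becomes

$$\sum_j\Big[(\sqrt a\,n_j-b^{-1/2})^2+\tfrac12n_j^2+\tfrac ab\,d z_j^2\Big]+\tfrac ab\,z^\top\Delta z .$$

On $Z$, $n_j=z_j=0$ and the summand is $1/b$. On $F$, minimizing over $n_j$ gives $(1-2g+adz_j^2)/b$. On $P$, $n_j=s_j\sqrt{a/b}\,z_j$ gives $(1-2as_jz_j+acz_j^2)/b$. This proves (1). The other claims follow by optimizing the scale of $z$, Cauchy–Schwarz, and $g<a/c$. □

The thresholds depend only on the distribution of the coefficients $z_j$ and on their energy $z^\top\Delta z/b$.

**Definition 2.3 (Coefficient profile).** A *profile* consists of a random coefficient $Y$, a random type $T\in\{\mathsf F,\mathsf P,\mathsf Z\}$, and an energy $e\ge0$. The law of $(Y,T)$ is finitely supported, and all numerical data are rational. We require that $Y=0$ on type $\mathsf Z$, that $\Pr(\mathsf Z)>\Pr(\mathsf F)$, and that $Y$ is not identically zero. For $v$ in the support of $Y$, set

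$$\Gamma=2g\Pr(\mathsf F)+\frac{a\,\mathbb E[|Y|;\mathsf P]^2}{c\,\mathbb E[Y^2;\mathsf P]+d\,\mathbb E[Y^2;\mathsf F]+e},\qquad h_v=\frac{a\,(\mathbb E|Y-v|)^2}{c\,\mathbb E(Y-v)^2+e}.$$

Here $\mathbb E[X;\mathsf P]=\mathbb E[X\mathbf 1\{T=\mathsf P\}]$.

The quantity $\Gamma$ is the gain of a mixed batch. The quantity $h_v$ is the gain obtained by shifting the coefficients until the value $v$ vanishes and then buying only singles. Both are at most $a/c$. A shift can always create one zero, but need not create two. Accordingly, put $H_1=\max_vh_v$, put $H_m=h_0$ for $m\ge2$, and define

$$\rho_m=\sup_{\text{profiles}}\frac{1-\max\{g,H_m\}}{1-\Gamma}.\tag{2}$$

**Theorem 2.4 (Approximation thresholds).** *Fix rational $a>\delta\ge0$.*

1. *At every fixed shortfall $m\ge1$, the threshold is $\rho_m$.*
2. *Let $\mu(p)=1-p+2p/(1+2\theta p)$, and let $p_*$ be the point of $[p_0,1]$ nearest to $(\sqrt2-1)/(2\theta)$. For all $m\ge2$,*
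$$\rho_m=\rho_2=\frac{R_0}{1-g\,\mu(p_*)}.$$
3. *We have $1<\rho_1\le\rho_2$, with $\rho_1=\rho_2$ if $p_0\ge1/\sqrt2$. As $R^*\to0$,*
$$\rho_1=\frac{1+o(1)}{2\sqrt{R^*}}.$$
4. *At shortfall $\lceil b^\kappa\rceil$, for fixed rational $0<\kappa<1$, the threshold is $R_0/R^*$.*

*The lower bounds hold for even $b$ and $\|C\|\le b^{O(1)}$, where the exponent depends on the fixed parameters and the accuracy.*

For $\delta=0$, part 2 reads

$$\rho_2=\begin{cases}\dfrac{(1+a)(1+2a)}{1+3a+a^2},&a\le1/\sqrt2,\\[2mm] \dfrac1{1-(3-2\sqrt2)a},&1/\sqrt2\le a\le\sqrt2,\\[2mm] \dfrac{(1+a)(2+a)}{2+3a},&a\ge\sqrt2.\end{cases}\tag{3}$$

Sections 3 and 4 prove parts 1 and 4. Section 5 proves parts 2 and 3.

## 3 AN ALGORITHM WITH TWO KINDS OF BATCH

Call a batch *pair-free* if $F=\varnothing$ and $|Z|=m$. Either some $m$ pairs can be omitted almost for free, or the choice of signs is essentially a problem of bounded dimension.

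**Lemma 3.1 (Pair-free batches).** *For fixed $m\ge1$ and $0<\varepsilon<1$, a pair-free batch whose gain is within $4\varepsilon$ of the best pair-free gain can be found in polynomial time.*

*Proof.* Let $M=c(cI+\Delta)^{-1}$, so $0\prec M\preceq I$ and $M\mathbf 1=\mathbf 1$. By (1) and block inversion, a pair-free batch has gain

$$\frac a{cb}\,s^\top M^Zs,\qquad M^Z=M_{PP}-M_{PZ}M_{ZZ}^{-1}M_{ZP}.$$

Padding $M^Z$ with zeros gives $M-M_{:,Z}M_{ZZ}^{-1}M_{Z,:}$. Hence $\mathbf 1^\top M^Z\mathbf 1=b-\mathbf 1^\top M_{ZZ}^{-1}\mathbf 1$. We enumerate all $\binom bm$ sets $Z$.

*Large trace.* Suppose $\operatorname{tr}M\ge m+m^2/\varepsilon$. Let $\sigma_k$ be the $k$th elementary symmetric polynomial in the eigenvalues of $M$. Then

$$\sum_Z\det M_{ZZ}=\sigma_m,\qquad \sum_Z\det M_{ZZ}\,\operatorname{tr}M_{ZZ}^{-1}=(b-m+1)\sigma_{m-1}.$$

The eigenvalues are at most one, so $m\sigma_m\ge(\operatorname{tr}M-m)\sigma_{m-1}$. Some $Z$ therefore has $\operatorname{tr}M_{ZZ}^{-1}\le\varepsilon b/m$, and thus $\mathbf 1^\top M_{ZZ}^{-1}\mathbf 1\le\varepsilon b$. With $s=\mathbf 1$, its gain is within $\varepsilon$ of the upper bound $a/c$.

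*Small trace.* Otherwise each $M^Z\preceq M_{PP}$ has at most $(m+m^2/\varepsilon)/\varepsilon$ eigenvalues above $\varepsilon$. Write $M^Z=BB^\top+M'$, where $0\preceq M'\preceq\varepsilon I$ and $B$ has at most that many columns. Try $s=\operatorname{sign}(Bu)$ for each $u$ in an $\varepsilon$-net of the unit sphere. If $s_*$ is optimal and $u$ is nearest to the direction of $B^\top s_*$, then

$$\|B^\top s\|\ge s^\top Bu\ge s_*^\top Bu\ge(1-\varepsilon)\|B^\top s_*\|.$$

Thus $s^\top M^Zs\ge s_*^\top M^Zs_*-3\varepsilon b$. Computing $B$ to inverse-polynomial accuracy loses at most another $\varepsilon$ in gain. □

**Proposition 3.2 (Upper bounds).** *For fixed $m$, the better of this batch and $\lfloor(b-m)/2\rfloor$ complete pairs has ratio at most $\rho_m+4\varepsilon/R^*$ whenever $b\ge(m+1)/\varepsilon$. For $m=o(b)$, complete pairs alone have ratio at most $R_0/R^*+o(1)$.*

*Proof.* Complete pairs have gain at least $g-(m+1)/b$. This gives the second claim.

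For the first, let $S$ be optimal and let $z$ attain (1). If $z=0$, complete pairs are optimal. Otherwise the coefficient and type of a uniformly random index, with $e=z^\top\Delta z/b$, form a profile satisfying $\Gamma\ge G(S)$.

Take $v=0$, or any coordinate value $v$ of $z$ if $m=1$. The vector $z-v\mathbf 1$ has at least $m$ zeros and has the same energy as $z$. Omit $m$ of these indices and buy singles with the signs of $z-v\mathbf 1$ elsewhere. By Lemma 2.2, this pair-free batch has gain at least $h_v$. The output therefore has risk at most

$$1-\max\{g,H_m\}+4\varepsilon\le\rho_mR(S)+4\varepsilon.\qquad\square$$

Instances with bounded $b$ are solved by enumeration.

## 4 LOWER BOUNDS FROM HIDDEN ZEROS

We now realize every profile as a hard instance. The zeros that its mixed batch needs will be available only when a Label Cover instance has a good labeling.

### 4.1 TESTS THAT TOLERATE APPROXIMATE SOLUTIONS

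**Lemma 4.1 (Linear tests).** *For every integer $1/\nu\ge3$ there are constants $\ell$ and $\beta>0$ with the following property. An instance has $N$ tests. Test $i$ consists of linear forms $\psi_{i1},\dots,\psi_{i\ell}$ in $(\tau,\xi)\in\mathbb R\times\mathbb R^n$, each with at most $\ell$ nonzero coefficients, all equal to $\pm1$. It is NP-hard to distinguish:*

- *Yes: for some $\xi$ with $\|\xi\|^2\le2N$, at least $(1-2\nu)N$ tests have all their forms zero at $(1,\xi)$.*
- *No: for all $\tau\ne0$ and all $\xi$, at most $\nu N$ tests satisfy $\max_j|\psi_{ij}(\tau,\xi)|\le\beta|\tau|$.*

This is a version of the test of Guruswami & Raghavendra (2009). Appendix A.1 gives a full proof. By repeating tests, we may assume that $N$ exceeds any given constant.

### 4.2 EVERY PROFILE GIVES A BARRIER

**Theorem 4.2 (Profile embedding).** *Fix a profile, $m\ge1$ and $\varepsilon>0$. For recoverable designs with even $b$ and $\|C\|\le b^{O(1)}$, it is NP-hard to distinguish:*

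- *Yes: some batch with $|S|\le b-m$ has $G(S)\ge\Gamma-\varepsilon$.*
- *No: every such batch has $G(S)\le\max\{g|S|/b,\ H_m+\varepsilon\}$.*

*Proof.* Choose $\nu$ small in terms of the profile and $\varepsilon$, and take an instance from Lemma 4.1. All $o(1)$ terms refer to $N\to\infty$.

*Construction.* Put $K=K_0N$ and $b=NK/\Pr(Y=0)$. Choose the constant integer $K_0$ so that $b$ is even and $b$ times every atom probability of $(Y,T)$ is an integer. Take $Y_1,\dots,Y_b$ whose empirical law is that of $Y$. Identify $W=\{i:Y_i=0\}$ with $[N]\times[K]$, so each test owns $K$ indices.

Set $y_i=0$ on $W$ and $y_i=Y_i+i/b^2$ elsewhere. For large $b$,

$$|y_i-y_j|\ge b^{-2}\qquad\text{whenever } i\notin W,\ j\ne i.\tag{4}$$

Let $\Psi(\tau,\xi)\in\mathbb R^b$ vanish outside $W$ and have entry $\sum_{j=1}^\ell k^j\psi_{ij}(\tau,\xi)$ at $(i,k)\in W$. With $\eta=b^{-\ell-5}$, define $\Delta$ by

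$$z^\top\Delta z=\min_{\alpha,\tau,\xi,\zeta}\Big\{(1+eb)\tau^2+\|\xi\|^2+\|\zeta\|^2:\ z=\alpha\mathbf 1+\tau y+\eta\Psi(\tau,\xi)+\eta^2\zeta\Big\}.\tag{5}$$

This least-squares value is a positive semidefinite quadratic form in $z$. Its rational matrix is computable in polynomial time. It vanishes exactly on $\operatorname{span}(\mathbf 1)$, and using only $\zeta$ shows that $\|\Delta\|\le\eta^{-4}$. Thus $C=\delta I+\Delta$ is recoverable and has polynomially bounded norm.

*Satisfied tests supply the zeros.* In the Yes case take $z=y+\eta\Psi(1,\xi)$. Then $z_i=Y_i+o(1)$ uniformly in $i$, and

$$z^\top\Delta z\le1+eb+2N=(e+o(1))b.$$

Moreover, $z$ is exactly zero on at least $(1-2\nu)|W|$ indices of $W$.

Assign types with the joint frequencies of the profile, placing type $\mathsf Z$ on exact zeros as far as possible. At most $2\nu b$ indices of type $\mathsf Z$ are left without a zero. Buy singles there instead. If $2\nu<\Pr(\mathsf Z)-\Pr(\mathsf F)$, the batch is feasible for large $b$. Give all singles the signs of $z$. The additional singles have coefficients $o(1)$, so Lemma 2.2 gives $G(S)\ge\Gamma-o(1)$.

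*In the No case, too many zeros erase the singles' gain.* Take a feasible batch, its maximizer $z$ in (1), and a minimizing representation in (5). Since $z^\top\Delta z\le b$, each of $|\tau|,\|\xi\|,\|\zeta\|$ is at most $\sqrt b$. For large $b$,

$$\|z-\alpha\mathbf 1-\tau y\|_\infty\le\eta\ell^2b^{\ell+1/2}+\eta^2\sqrt b\le b^{-4}.\tag{6}$$

We claim that $|\tau|=O(b^{-2})$ in each of two situations.

(a) The set $Z$ contains an index outside $W$ and at least one other index. Subtract the two equations $z_i=z_j=0$. Then (4) and (6) give $|\tau|\le2b^{-2}$.

(b) More than $\nu N$ tests each own more than $\ell$ indices of $Z$. For such a test $i$, the polynomial

$$k\longmapsto\alpha+\eta\sum_{j=1}^\ell k^j\psi_{ij}(\tau,\xi)$$

has magnitude at most $\eta^2\sqrt b$ at $\ell+1$ distinct integers in $[K]$. The Lagrange basis polynomials for these nodes have coefficients of magnitude at most $(1+K)^\ell$. Therefore

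$$|\psi_{ij}(\tau,\xi)|\le(\ell+1)(1+K)^\ell\eta\sqrt b\le b^{-4}\qquad(1\le j\le\ell).$$

The No condition of Lemma 4.1 forces $|\tau|\le b^{-4}/\beta$.

In either situation $z$ has a zero coordinate, so (6) gives $|\alpha|=O(b^{-2})$ and $\|z\|_\infty=O(b^{-2})$. Hence $aV(S)=a\,s^\top z_P\le g|P|$ for large $b$, and $G(S)\le g|S|/b$.

*Few zeros permit few complete pairs.* Suppose that neither situation occurs. Then either $Z\subseteq W$ and $|Z|\le\nu NK+\ell N$, or $Z$ is a single index outside $W$. The latter requires $m=1$. In both cases $|F|\le|Z|\le2\nu b$ for large $b$.

Pick $i\in Z$ and put $v=Y_i$. Then $v=0$ unless $m=1$, so $h_v\le H_m$. By (6), $z_j=\tau(y_j-y_i)+O(b^{-4})$ for every $j$. Write

$$A=\frac1b\sum_{j\in P}|y_j-y_i|,\qquad B=\frac1b\sum_{j\in P}(y_j-y_i)^2 .$$

Using $z^\top\Delta z\ge eb\tau^2$ and $|\tau|\le\sqrt b$, we obtain

$$\frac{V(S)}b\le2|\tau|A-\tau^2(cB+e)+o(1)\le\frac{A^2}{cB+e}+o(1).$$

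Since $|P|\ge(1-4\nu)b$, the numbers $A$ and $B$ differ from $\mathbb E|Y-v|$ and $\mathbb E(Y-v)^2>0$ by $O(\nu)+o(1)$. The constant in $O(\nu)$ depends only on the profile. Thus $G(S)\le h_v+O(\nu)+o(1)\le H_m+\varepsilon$. □

Applying Theorem 4.2 to a profile that nearly attains (2) matches Proposition 3.2. This proves part 1 of Theorem 2.4.

*Proof of Theorem 2.4, part 4.* Proposition 3.2 gives the upper bound. For the lower bound take $\nu=1/10$ and $K=N$. Choose an even $b$, polynomial in $N$, for which $m=\lceil b^\kappa\rceil$ lies in $[NK/3,NK/2]$. Use (5) with $e=0$, a set $W$ of $NK=o(b)$ indices, and $Y_i=1$ outside $W$.

In the Yes case, omit $m$ exact zeros of $y+\eta\Psi(1,\xi)$ and buy singles elsewhere. The risk is $R^*+o(1)$. In the No case, every feasible batch has $|Z|\ge m>\nu NK+\ell N$ for large $N$. Situation (a) or (b) therefore applies, and its risk is at least $R_0$. □

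A constant gap at fixed shortfall requires strong nuisance. Omitting any $m$ pairs and substituting $z=\mathbf 1_P/c$ in (1) gives risk at most $R^*+m(1+\|\Delta\|)/b$. Hard instances must therefore have $\|C\|=\Omega(b)$.

## 5 HOW MUCH DO THE MISSING MEASUREMENTS COST?

It remains to evaluate (2). For a profile, write

$$p=\Pr(\mathsf P),\quad f=\Pr(\mathsf F),\quad A=\mathbb E[|Y|;\mathsf P],\quad B_P=\mathbb E[Y^2;\mathsf P],\quad B_F=\mathbb E[Y^2;\mathsf F].$$

Put $Q=cB_P+dB_F+e$ and $h=aA^2/Q$. Then $\Gamma=2gf+h\le(1-p)g+h$. Cauchy–Schwarz gives $A^2\le pB_P$, so $h\le pa/c$. A profile with $A=0$ has ratio at most one in (2), so we assume $A>0$.

### 5.1 TWO MISSING MEASUREMENTS

*Proof of Theorem 2.4, part 2.* The function $\mu$ is concave, with $\mu'(p)=2/(1+2\theta p)^2-1$. Its maximum on $[p_0,1]$ is therefore at $p_*$. Put $\Gamma_*=g\mu(p_*)$.

*Upper bound.* If $p\le p_0$, then

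$$\Gamma\le g(1-p+p/p_0)\le g(2-p_0)=g\mu(p_0)\le\Gamma_*,$$

which suffices. Otherwise let $\omega=\max\{g,h_0\}$. Since $Q\ge\theta(c\,\mathbb EY^2+e)+(c-d)B_P$, division by $aA^2$ gives

$$h\le\phi(\omega),\qquad \phi(x)=\Big(\frac\theta x+\frac1{2gp}\Big)^{-1}.$$

The function $\phi$ is concave. With $k=2p/(1+2\theta p)$, we have $\phi(g)=gk$ and $\phi'(g)=\theta k^2$. Since $g<\frac12$ and $\theta k<1$, its tangent at $g$ takes at $x=1$ the value

$$\theta k^2+gk(1-\theta k)\le\frac{k(1+\theta k)}2=\frac{p(1+4\theta p)}{(1+2\theta p)^2}\le p .$$

Add $(1-p)g$ to this tangent. The resulting affine function is at least $\Gamma$ at $\omega$, at most $\Gamma_*$ at $g$, and at most one at $1$. Interpolation gives

$$1-\Gamma\ge\frac{1-\omega}{1-g}\,(1-\Gamma_*),$$

so $\rho_2\le R_0/(1-\Gamma_*)$.

*Extremal profiles.* Fix rational $p\in[p_0,1)$ and $x>p/p_0-1$, a large integer $L$, and $e=0$. Let $Y=1$ with type $\mathsf P$ with probability $p$. Let $Y=L$ with type $\mathsf F$ with probability $xp/L^2$. Otherwise let $Y=0$, and divide this mass between $\mathsf F$ and $\mathsf Z$ so that $f=(1-p)/2-1/L$. As $L\to\infty$,

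$$h_0\to\frac{ap}{c(1+x)}<g,\qquad \Gamma\to(1-p)g+\frac{ap}{c+dx}.$$

As $x\downarrow p/p_0-1$, the last expression tends to $g\mu(p)$. Letting $p\to p_*$ proves the matching bound. □

The rare large coefficients explain the gap. Their squares carry weight $d$ in complete pairs and weight $c$ as singles. Completing those pairs requires finding the hidden zeros.

**Corollary 5.1 (Exchanges of unrestricted size).** *Fix $0<\varepsilon<\rho_2-1$. For recoverable designs with even $b$ and budget $b-2$, it is NP-hard to distinguish whether a given batch of $b/2-1$ complete pairs is globally optimal or has at least $\rho_2-\varepsilon$ times the optimal risk.*

*Proof.* The extremal profiles have $h_0<g$. Apply Theorem 4.2 with sufficiently small accuracy parameter. For large $b$, its No case bounds every feasible gain by $g(b-2)/b$, which complete pairs attain. Their risk is at least $R_0$, so the Yes case gives the stated ratio. □

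### 5.2 ONE MISSING MEASUREMENT

With one required zero, a large coefficient also creates an opportunity. Shifting it to zero leaves the other coefficients nearly equal. Balancing this option against the cost of large singles produces the square root.

*Proof of Theorem 2.4, part 3.* Since $H_1\ge H_2$, we have $\rho_1\le\rho_2$. Take $e=0$ and let $Y=1$ with type $\mathsf P$ with probability $p_0$. Otherwise let $Y=0$ with type $\mathsf F$ or $\mathsf Z$, and let $f\uparrow(1-p_0)/2$. Then $h_0=g$, $h_1=(1-p_0)a/c<g$, and $\Gamma\to g\mu(p_0)>g$. Thus $\rho_1\ge R_0/(1-g\mu(p_0))>1$. If $p_0\ge1/\sqrt2$, then $\mu'(p_0)=1/(2p_0^2)-1\le0$, and this bound equals $\rho_2$.

*Asymptotic upper bound.* Write $r=R^*<\frac12$ and $\varrho=1-\Gamma$. From $\Gamma\le f+(1-r)p$ and $p\ge1-2\Pr(\mathsf Z)$ we get

$$\varrho\ge\Pr(\mathsf Z)+rp\ge\max\{f,\ r+(1-2r)f\}.\tag{7}$$

Rescale $Y$, and $e$ by the square of the same factor, so that $A=Q$. This preserves $\Gamma$ and $H_1$, and gives $h=aQ\le1$. Put $x=acB_F$. First,

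$$h_0\ge a\big(2\,\mathbb E|Y|-c\,\mathbb EY^2-e\big)\ge h-x,$$

so $1-h_0\le\varrho+f+x\le2\varrho+x$.

If $x>0$, some value $v$ of $Y$ has $v^2\ge B_F/f$, and hence $c^2v^2\ge x/f$. Scaling $Y-v$ by $1/(c|v|)$ gives

$$h_v\ge\frac ac\Big[2\,\mathbb E\big(1-\tfrac Yv\big)-\mathbb E\big(1-\tfrac Yv\big)^2-\frac e{cv^2}\Big]=\frac ac-\frac{a(c\,\mathbb EY^2+e)}{c^2v^2}.$$

The last numerator is at most $aQ+x\le1+x$. Thus $1-h_v\le r+f+f/x\le2\varrho+f/x$.

Together the two estimates give $1-H_1\le2\varrho+\sqrt f$. By (7) and the arithmetic–geometric mean inequality,

$$\rho_1\le2+\frac1{2\sqrt{r(1-2r)}}.$$

*Asymptotic lower bound.* Put $L=\lceil r^{-1/4}\rceil$ and $e=0$. Let $Y=L$ with type $\mathsf F$ with probability $r$. Let $Y=0$ with type $\mathsf Z$ with probability $r+r^2$. Otherwise let $Y$ be a uniform sign with type $\mathsf P$. Since $\theta\le r$ and $1-2g\le r$,

$$\Gamma=2gr+\frac{(1-r)p}{1+\theta rL^2/p}=1-2r+O(r^{3/2}).$$

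For every $v$, we have $1-h_v\ge\operatorname{Var}|Y-v|\,/\,\mathbb E(Y-v)^2$.

- At $v=0$, $\mathbb E|Y|=1+O(r^{3/4})$ and $\mathbb EY^2=1+(1+o(1))\sqrt r$. The quotient is $(1+o(1))\sqrt r$.
- At $v=L$, the quotient is $\operatorname{Var}Y/\mathbb E(L-Y)^2=(1+o(1))\sqrt r$.
- At $v=\pm1$, the quotient tends to $\frac12$.

Also $1-g>\frac12$. Hence $\rho_1\ge(1-o(1))\sqrt r/(2r)$. □

## 6 GRAPH-STRUCTURED NUISANCE

The main examples of Anonymous (2026) have $C=\delta I+tL$, where $t>0$ and $L$ is the Laplacian of a connected weighted graph. The matrices in (5) need not have this form. Two separate reductions, given in Appendices A.2 and A.3, limit what is possible on graphs. Both hold for all fixed rational $a>\delta\ge0$.

**Theorem 6.1 (One missing measurement on graphs).** *Finding an optimal batch at budget $b-1$ is NP-hard for connected weighted graph designs with polynomially bounded weights and $t$.*

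For a regular graph with normalized Laplacian $L_0$, the *expansion* of a vertex set $U$ is $\mathbf 1_U^\top L_0\mathbf 1_U/|U|$. The Small-Set Expansion Hypothesis (Raghavendra & Steurer, 2010) asserts that, for every $\eta>0$, there is $\gamma>0$ for which the following cases are NP-hard to distinguish on regular $b$-vertex graphs. In the Yes case, some set of $\gamma b$ vertices has expansion at most $\eta$. In the No case, all such sets have expansion at least $1-\eta$.

**Theorem 6.2 (A small linear shortfall on graphs).** *Assume the Small-Set Expansion Hypothesis. For every $\varepsilon>0$ there is $\gamma\in(0,\varepsilon)$ such that, for connected weighted graph designs at budget $(1-\gamma)b$, it is NP-hard to distinguish optimal risk at most $R^*+\varepsilon$ from optimal risk at least $R_0$. The norm $\|C\|$ is bounded independently of $b$.*

Complete pairs achieve ratio at most $(R_0+\gamma+o(1))/R^*$ at this budget, so the gap is tight as $\varepsilon\to0$.

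## 7 CONCLUSION

Exact optimization of recoverable paired designs depends on being able to buy a row from every pair. For fixed $\delta$ and large $a$, one missing measurement raises the approximation threshold to order $\sqrt a$, and a second raises it to order $a$. At every fixed shortfall, comparing complete pairs with a pair-free batch attains the threshold. Two questions remain open here: a closed form for $\rho_1$ when $p_0<1/\sqrt2$, and the fixed-shortfall threshold within the graph class, where Theorem 6.1 excludes only exact optimization.

## REFERENCES

Anonymous. Exchange barriers and exact recovery in experimental design. Under review for ICLR 2027, 2026.

S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54(2), 1997.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

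N. Bansal and Y. Xu. Hardness of A/E-design under partition constraints. arXiv:2608.05468, 2026.

A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In *COLT*, 2015.

M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3), 1976.

V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 39(2), 2009.

A. Kolla. Spectral algorithms for unique games. *Computational Complexity*, 20(2), 2011.

B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24(2), 1995.

E. Price, S. Silwal, and S. Zhou. Hardness and algorithms for robust and sparse optimization. arXiv:2206.14354, 2022.

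P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *STOC*, 2010.

P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *CCC*, 2012.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

## A PROOFS

### A.1 THE LINEAR TESTS

*Proof of Lemma 4.1.* A Label Cover instance is a bipartite multigraph without isolated vertices, with a map $\pi:[q]\to[q]$ on each edge $(u,v)$. A labeling satisfies the edge if $\pi$ sends the label of $u$ to that of $v$. For a suitable constant $q=q(\nu)$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\nu^3$ of the edges (Arora et al., 1998; Raz, 1998).

Introduce a variable $\xi_{w,i}$ for each vertex $w$ and label $i$. Create one test for each edge $(u,v)$ and each colouring of its $2q$ variables with $1/\nu$ colours. Its forms are

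$$\tau-\sum_j\xi_{v,j},\qquad \xi_{v,j}-\sum_{i\in\pi^{-1}(j)}\xi_{u,i}\quad(j\in[q]),$$

together with each variable of the first colour. Pad with zero forms to reach $\ell=3q+1$, and put $\beta=1/(4q^2)$.

In the Yes case let $\xi$ indicate a satisfying labeling. Then $\|\xi\|^2$ is the number of vertices, which is at most $2N$. A test fails only if one of its two nonzero variables has the first colour. This happens in at most a fraction $2\nu$ of the tests.

In the No case scale to $\tau=1$, and say that a test passes if all its forms have magnitude at most $\beta$. Define lists $\mathcal L_w=\{i:|\xi_{w,i}|>\beta\}$. If some test on $(u,v)$ passes, then some $j$ has $\xi_{v,j}\ge3/(4q)$, and some $i\in\pi^{-1}(j)$ has $\xi_{u,i}\ge1/(2q^2)$. The two lists therefore contain a satisfying pair.

Label every vertex independently and uniformly from its list, or arbitrarily if the list is empty. Such an edge is satisfied with probability at least $1/(|\mathcal L_u||\mathcal L_v|)$. A passing test gives no listed variable the first colour, so the fraction of this edge's tests that pass is at most

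$$(1-\nu)^{|\mathcal L_u|+|\mathcal L_v|}\le\frac1{\nu^2|\mathcal L_u||\mathcal L_v|}.$$

Averaging over edges bounds the passing fraction by $\nu^{-2}\nu^3=\nu$. □

### A.2 EXACT OPTIMIZATION ON GRAPHS

*Proof of Theorem 6.1.* We reduce from unweighted Max-Cut (Garey et al., 1976) on $k\ge2$ vertices. Add $k+1$ isolated vertices, and let $H$ be the complement of the result. Its vertex set $U$ has size $n=2k+1$. Every original cut extends to a $k$-set $F\subset U$, and complementary cut sizes sum to $k(k+1)$. A $k$-set minimizing $\operatorname{cut}_H(F)$ therefore gives a maximum cut.

Join every two vertices of $U$ with weight $\Lambda=n^3$, increased by one on the edges of $H$. Join a new vertex $o$ to all of $U$ with unit weights. Let $L$ be the Laplacian, and put

$$b=n+1,\qquad \lambda=1+\Lambda(k+1),\qquad t=3cn\lambda^2.$$

All weights are at least one, so $z^\top Lz\ge\|z\|^2$ whenever $z$ has a zero coordinate. For every feasible batch and every $z$ with $z_Z=0$,

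$$t\,z^\top Lz\le Q_S(z)\le(t+c)\,z^\top Lz.$$

In particular, $aV(S)\le ab/t<2g$. By (1), an optimal batch has $k$ complete pairs and one single $i$. For such a batch,

$$\frac1{(t+c)\chi}\le V(S)\le\frac1{t\chi},\qquad \chi=\min\{z^\top Lz:z_i=1,\ z_Z=0\}.\tag{8}$$

If $i\in U$, an edge from $i$ to $Z\cap U$ gives $\chi\ge\Lambda$.

If $i=o$, then $\chi=n-\mathbf 1^\top L_{FF}^{-1}\mathbf 1\le n$. Write $L_{FF}=A+B$, where $A=(1+\Lambda n)I-\Lambda\mathbf 1\mathbf 1^\top$ and $B\succeq0$ is the $F$-block of the Laplacian of $H$. We have $A\mathbf 1=\lambda\mathbf 1$, $A\succeq\lambda I$ and $\mathbf 1^\top B\mathbf 1=\operatorname{cut}_H(F)$. The identity

$$(A+B)^{-1}=A^{-1}-A^{-1}BA^{-1}+A^{-1}B(A+B)^{-1}BA^{-1}$$

gives

$$\chi=n-\frac k\lambda+\frac{\operatorname{cut}_H(F)-\vartheta}{\lambda^2},\qquad 0\le\vartheta\le\frac{\|B\mathbf 1\|^2}\lambda\le\frac{n^3}\lambda\le\frac12 .$$

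Compare with a batch having $i=o$ and a minimizing $F$. Every batch with $i\ne o$ or with a larger cut has $\chi$ larger by a factor of at least $1+1/(2n\lambda^2)>1+c/t$. By (8), it is suboptimal. Every optimal batch thus reveals a maximum cut. □

### A.3 THE EXPANSION REDUCTION

*Proof of Theorem 6.2.* Take rational $0<\eta<\min\{\varepsilon,1\}/98$, the corresponding $\gamma$, and $k=\gamma b\ge2$. Define

$$L=L_0+2\eta\big(I-\mathbf 1\mathbf 1^\top/b\big),\qquad t=32a/\gamma .$$

This is a connected weighted Laplacian, and $\|tL\|$ is bounded independently of $b$.

*No case.* We first use subsampling, as in Raghavendra et al. (2012). A random $k$-subset of a set $U$ with $|U|\ge k$ retains each internal edge with probability at least $k^2/(2|U|^2)$. Hence $U$ has expansion at least $1-2\eta|U|/k$. Taking all vertices shows that $\gamma\le2\eta$, as otherwise there would be no No instances. Also, every set with $k\le|U|\le k/(4\eta)$ has expansion at least $\frac12$.

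We claim that $z^\top Lz\ge\gamma\|z\|^2/32$ whenever $z$ has at least $k$ zeros. Taking absolute values does not increase the energy, so assume $z\ge0$ and $\|z\|^2=b$. If the coordinates have variance at least $\gamma/(64\eta)$, the second term of $L$ proves the claim.

Otherwise their variance is below $1/32$ and their mean exceeds $3/4$. By Chebyshev's inequality, at most $k/(4\eta)$ coordinates are below $\frac12$. Put $u=(1-2z)_+$. Each level set $\{i:u_i^2>x\}$, $0\le x<1$, has size between $k$ and $k/(4\eta)$. Integrating over $x$ and applying Cauchy–Schwarz, as in Cheeger's inequality, gives

$$\tfrac12\|u\|^2\le\sum_{i<j}|(L_0)_{ij}|\,|u_i^2-u_j^2|\le\big(2\|u\|^2\,u^\top L_0u\big)^{1/2}.$$

Thus $z^\top L_0z\ge u^\top L_0u/4\ge\|u\|^2/32\ge k/32$, which proves the claim.

Every feasible batch has $|Z|\ge k$, so $Q_S(z)\ge(c+a)\|z_P\|^2\ge(1+2a)\|z_P\|^2$ whenever $z_Z=0$. Equation (1) gives $G(S)\le g|S|/b$, and hence $R(S)\ge R_0$.

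*Yes case.* Omit a $k$-set of expansion at most $\eta$ and buy positive singles elsewhere. Then $\mathbf 1_P^\top L\mathbf 1_P\le3\eta k$. Substituting $z=\mathbf 1_P/c$ in (1) gives

$$G(S)\ge(1-\gamma)\frac ac-\frac{96a^2\eta}{c^2}\ge\frac ac-98\eta ,$$

so $R(S)\le R^*+\varepsilon$. □
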